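# A SHORT PROOF OF THE NULL SOLUTION THEOREMS OF ROBUST LINEAR PROGRAMMING DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Bennett and Mangasarian determined when a weighted linear program for discriminating between two finite point sets is solved by a plane with zero normal. They also showed that this null solution is never the only solution if the two sets carry equal total weight. We derive both theorems from one termwise inequality and its case of equality. The first theorem is proved for arbitrary positive weights on the two sets, and its proof needs only the existence of a minimum of a quadratic function on a bounded closed box. The second follows at once, together with a description of all solutions. No duality theorem, separation theorem or theorem of the alternative is invoked.

KEY WORDS: Linear Programming, Pattern Separation, Null Solution, Least Squares

## 1 INTRODUCTION

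Let the rows of $A\in R^{m\times n}$ and $B\in R^{k\times n}$, with $m,k,n\ge 1$, be the points of two sets $\mathcal A$ and $\mathcal B$. Given weights $\delta_1,\delta_2>0$, a plane $wx=\gamma$ that discriminates between the sets is sought from the linear program

$$\min_{w,\gamma,y,z}\left\{\delta_1ey+\delta_2ez \;\middle|\; Aw-e\gamma+y\ge e,\ -Bw+e\gamma+z\ge e,\ y\ge0,\ z\ge0\right\},\tag{1.1}$$

where $e$ is a vector of ones. A solution with $w=0$ defines no plane and is called *null*. The main result of Bennett and Mangasarian [2] has two parts. Their Theorem 2.5 characterizes the data for which (1.1) has a null solution. Their Theorem 2.6 says that for the weights $\delta_1=1/m$, $\delta_2=1/k$, a null solution is always accompanied by a solution with $w\neq0$. We give a proof that meets three requirements:

(i) It yields both theorems in full, with no added assumption on the points or the weights.

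(ii) It draws on nothing beyond elementary calculus.

(iii) It exhibits the nonzero solutions promised by the second theorem.

The original proof [2] meets (i). It does not meet (ii) or (iii), since it uses strong duality for the first theorem and Motzkin's theorem of the alternative for the second. The closest later work concerns support vector machines, whose objective has an additional quadratic term. Rifkin, Pontil and Verri [8] characterized the occurrence of $w=0$ in that setting. Crisp and Burges [4] and Bennett and Bredensteiner [1] interpreted these machines through reduced convex hulls, the sets that appear in (2.6) below. The quadratic term makes the optimal $w$ unique, so the second theorem has no counterpart there. We know of no earlier proof that meets all of (i)–(iii).

The ingredients of our proof have precedents. The inequality is weak duality written out term by term, with the multipliers for $\mathcal A$ fixed at the values found in [2]. The use of a constrained least squares residual as a descent direction is an idea developed by Dax [5,6]. The role of the difference of the means when balanced classes lie entirely within the margin is known for support vector machines [7,3]. Our contribution is to combine these so that a single residual supplies both the normal and the threshold, and a single equality condition gives both theorems.

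Section 2 contains the inequality (Lemma 2.1), the two theorems (Theorems 2.2 and 2.3), and some remarks and examples that the proofs do not depend on. Section 3 compares the argument with other routes to the same results.

As for notation, we follow [2]. The $i$th row of $A$ is $A_i$, and $x_+$ is the vector with components $\max\{x_i,0\}$. Vectors are rows or columns as the context requires, so $wx$ is a scalar product and $vB=\sum_jv_jB_j$. The Euclidean norm is $\|\cdot\|$.

## 2 OCCURRENCE AND NONUNIQUENESS OF THE NULL SOLUTION

Exchanging the two sets and their weights, and changing the sign of $(w,\gamma)$, leaves (1.1) unchanged. We may therefore assume throughout that $\delta_2k\ge\delta_1m$. Put

$$a:=\frac{eA}{m},\qquad b:=\frac{eB}{k},\qquad c:=\frac{\delta_2}{\delta_1m}\ge\frac1k .$$

With each $(w,\gamma)$ associate the vectors

$$r:=e+e\gamma-Aw,\qquad s:=e-e\gamma+Bw.\tag{2.1}$$

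The constraints of (1.1) say that $y\ge r_+$ and $z\ge s_+$, so the best choice is $y=r_+$, $z=s_+$. After division by $\delta_1m$, problem (1.1) becomes the unconstrained minimization of

$$f(w,\gamma):=\frac1m\sum_{i=1}^m(r_i)_++c\sum_{j=1}^k(s_j)_+ .\tag{2.2}$$

LEMMA 2.1. **(Affine lower bounds)** *Let $v\in R^k$ satisfy $0\le v\le ce$. For every $(w,\gamma)$,*

$$f(w,\gamma)\ \ge\ 2-(a-vB)w-(ev-1)(\gamma-1).\tag{2.3}$$

*Equality holds if and only if*

$$r\ge0,\qquad v_j=c\ \text{ whenever } s_j>0,\qquad v_j=0\ \text{ whenever } s_j<0.\tag{2.4}$$

*Proof.* We have $(r_i)_+\ge r_i$ and $c(s_j)_+\ge v_js_j$, and all of these are equalities exactly when (2.4) holds. Summing gives

$$f(w,\gamma)\ge \frac{er}{m}+vs=1+\gamma-aw+(1-\gamma)ev+vBw,$$

which is (2.3). ∎

Taking $v=e/k$ and $w=0$ in (2.3) gives $f(0,\gamma)\ge2=f(0,1)$ for every $\gamma$. Hence

$$\text{(1.1) has a null solution}\iff f(w,\gamma)\ge2\ \text{ for all }(w,\gamma).\tag{2.5}$$

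THEOREM 2.2. **(Occurrence; Theorem 2.5 of [2])** *Let $\delta_2k\ge\delta_1m$. Problem (1.1) has a null solution if and only if some $v\in R^k$ satisfies*

$$\frac{eA}{m}=vB,\qquad ev=1,\qquad 0\le v\le\frac{\delta_2}{\delta_1m}\,e.\tag{2.6}$$

*For $\delta_2k=\delta_1m$ this condition is equivalent to $eA/m=eB/k$.*

*Proof.* If $v$ satisfies (2.6), then (2.3) reads $f\ge2$, and (2.5) gives a null solution.

Conversely, suppose that $f\ge2$ everywhere. Let $v$ minimize

$$\varphi(v):=\|a-vB\|^2+(ev-1)^2$$

on the compact box $0\le v\le ce$, and set

$$w:=t(a-vB),\qquad \gamma:=1+t(ev-1).\tag{2.7}$$

Since $r=2e$ at $t=0$, we can fix $t>0$ so small that $r\ge0$. Moreover,

$$s_j=t\big(B_j(a-vB)-(ev-1)\big)=-\frac t2\,\frac{\partial\varphi}{\partial v_j}(v).$$

If $s_j>0$ then $v_j=c$, since otherwise a small increase of $v_j$ would lower $\varphi$. In the same way, $s_j<0$ forces $v_j=0$. Thus (2.4) holds, and substituting (2.7) in (2.3) gives

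$$2\le f(w,\gamma)=2-t\varphi(v).$$

Therefore $\varphi(v)=0$, and $v$ satisfies (2.6).

Finally, if $\delta_2k=\delta_1m$ then $c=1/k$, and the only point of the box with $ev=1$ is $v=e/k$. ∎

The next theorem covers in particular the weights $\delta_1=1/m$, $\delta_2=1/k$.

THEOREM 2.3. **(Nonuniqueness; contains Theorem 2.6 of [2])** *Let $\delta_2k=\delta_1m$, and suppose that (1.1) has a null solution. Then $(w,\gamma)$ is part of a solution of (1.1) if and only if*

$$Aw\le e\gamma+e,\qquad Bw\ge e\gamma-e.\tag{2.8}$$

*In particular, every sufficiently small $w\in R^n$ is optimal with $\gamma=0$, so the solution is not unique in $w$.*

*Proof.* The minimum of $f$ is $2$, and $a=b$ by Theorem 2.2. For $v=e/k=ce$ the right side of (2.3) is therefore the constant $2$, and the minimizers of $f$ are the points of equality. By (2.4) these are the points with $r\ge0$ and $s\ge0$, which is (2.8). ∎

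This completes the proof of both theorems.

REMARK 2.4. For the weights $1/m$ and $1/k$ advocated in [2], even the minimization of $\varphi$ can be omitted. Erasing the subscripts $+$ in (2.2) gives

$$f(w,\gamma)\ge2-(a-b)w,$$

with equality near $(w,\gamma)=(0,0)$, where $r$ and $s$ are positive. If $a\ne b$, then $\gamma=0$ and a small positive multiple $w$ of $a-b$ give $f<2$, which no point with $w=0$ achieves. If $a=b$, every point near the origin is a minimizer. For these weights, this is a complete proof of both theorems.

REMARK 2.5. The criterion (2.6) also holds for the support vector machine objective $f(w,\gamma)+\lambda\|w\|^2$ with $\lambda>0$, whose null solutions are the subject of [8]. The added term is nonnegative and vanishes at $w=0$, so (2.5) and the proof of sufficiency carry over. In the proof of necessity the last display becomes $2\le2-t\varphi(v)+\lambda t^2\|a-vB\|^2$ for all small $t>0$, which again forces $\varphi(v)=0$.

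Two examples treated in [2] can now be settled by inspection.

EXAMPLE 2.6. **(Exclusive-Or)** Let $\mathcal A=\{(0,0),(1,1)\}$, $\mathcal B=\{(1,0),(0,1)\}$ and $\delta_1=\delta_2=\frac12$. The means coincide, so by (2.8) the optimal pairs $(w,\gamma)$ are those with

$$\max\{0,\ w_1+w_2\}-1\ \le\ \gamma\ \le\ \min\{w_1,w_2\}+1.$$

They include the two nonzero solutions reported in [2, Example 2.7], namely $w=(1,1)$, $\gamma=1$ and $w=(2,-2)$, $\gamma=-1$.

EXAMPLE 2.7. **(Unequal total weights)** Let $\mathcal A=\{1,2\}$, $\mathcal B=\{-1,0,4\}$ and $\delta_1=\delta_2=\frac15$, so that $a=\frac32$ and $c=\frac12$. The choices $v=(0,\frac12,\frac12)$ and $v=(\frac12,\frac12,0)$ in (2.3) give

$$f(w,\gamma)\ge2+\max\{w/2,\,-2w\}.$$

Since $f(0,1)=2$, the only optimal $w$ is $0$. So the assumption $\delta_2k=\delta_1m$ cannot be dropped from Theorem 2.3. In [2, Example 2.8] this uniqueness is obtained from a subdifferential criterion.

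## 3 COMPARISONS WITH OTHER PROOFS

*The original proof.* For occurrence, [2] forms the dual program, equates the two optimal values by strong duality, and solves for the dual variables. That calculation is brief, but the existence of $v$, which is the substance of the theorem, comes from the duality theorem. The proof of Theorem 2.2 has comparable length and produces $v$ itself. For nonuniqueness, [2] begins a separate argument. It expresses uniqueness as the inconsistency of a system of inequalities, replaces that system by a family indexed by $R^n$, applies Motzkin's theorem to each member, and finds a member whose alternative fails. Here all of this is replaced by reading off the equality case of Lemma 2.1.

*Optimality conditions.* Condition (2.6) can also be derived from the Karush–Kuhn–Tucker conditions, or from $0\in\partial f(0,1)$ and the sum rule for subdifferentials. In both cases a general theorem again supplies $v$. Our argument is shorter than a proof of the multiplier theorem followed by its application. The least squares proof of Farkas' lemma, on which multiplier and duality theorems are commonly based, must show that a minimum is attained on an unbounded orthant, and this takes a separate argument (see [6]). On a bounded box the question does not arise.

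*Nearest points.* The geometry of [1,4] suggests projecting $a$ onto the reduced hull $\{vB\mid ev=1,\ 0\le v\le ce\}$. This yields a normal $w$. However, the constraint $ev=1$ couples the coordinates of $v$, and a further step is needed to find a threshold. Placing $(ev-1)^2$ in $\varphi$ removes that step. Each $v_j$ can then be varied alone, and the extra residual gives the threshold in (2.7).

The minimization of $\varphi$ does the work of a separation theorem, and Theorem 2.2 does contain one. Indeed, let $m=1$ and $c=1$, and let $a$ lie outside the convex hull of $\mathcal B$. The theorem gives a point with $f(w,\gamma)<2$. Taking the coordinate vectors for $v$ in (2.3) then gives $aw>B_jw$ for all $j$, so $a$ is strictly separated from that hull.

## 4 CONCLUSIONS

Both null solution theorems of Bennett and Mangasarian follow from the affine lower bounds (2.3). The bound of least slope agrees with the objective along a short segment starting at $(w,\gamma)=(0,1)$. If that slope is nonzero, the segment contains points better than every point with $w=0$. If it is zero, the bound shows that $w=0$ is optimal. When the two sets carry equal total weight, the objective is itself affine near the origin, so a null solution comes with optimal normals in every direction.
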